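\documentclass[aps,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\nm}{nm}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\GF}{\mathcal G_{\mathrm F}}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Preparing the closest Gaussian state with mode-independent sample complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pure Gaussian states can be tested with a number of copies that does not grow with the system. We show that they can also be \emph{self-corrected}. One channel turns $N$ copies of any unknown state $\rho$ with a nondegenerate closest pure Gaussian state into that Gaussian state, with infidelity at most $\cE(\rho)/N+o(1/N)$, uniformly in the number of modes and the energy. The constant $\cE(\rho)$ is explicit, and no channel achieves a smaller one on a neighborhood of $\rho$. Nondegeneracy is automatic above Gaussian fidelity $2/3$ for fermions and $6/7$ for bosons, and both thresholds are sharp. For bosonic inputs of Gaussian fidelity at least $f>6/7$, the optimal worst-case constant is exactly $6(1-f)/(7f-6)^2$. The channel runs Newton's method on the equations of the Gaussianity test, with the unknown state replaced by an average of swaps with its copies.
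\end{abstract}

\maketitle

\section{Introduction}

Gaussian states are the standard approximation to interacting fermions and bosons, and they are what many laboratory sources are designed to emit. A real source emits something else. Residual interactions and Kerr nonlinearities push its output off the Gaussian family, and this error persists even if the output is perfectly pure.

Yaghubi Rad et al.~\cite{source} and, independently, Iyer et al.~\cite{iyer} proved that such an error is cheap to detect. A measurement on two or three copies rejects a pure state at distance $d$ from the Gaussian family with probability $\Omega(d^2)$, whatever the number $n$ of modes. Their proofs move the input along a gradient flow until it becomes Gaussian. This repair takes place only in the analysis. The experimenter is told that a nearby Gaussian state exists and is left holding the faulty one.

In classical property testing, a tester often comes with a \emph{self-corrector}, which gives access to the nearest valid object without reconstructing it~\cite{blr}. This suggests the following question.
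\begin{center}
\emph{Can the closest Gaussian state be prepared from a number of copies that does not depend on the number of modes?}
\end{center}
Learning the state and preparing it afresh costs $\Omega(n^2)$ copies, even when the input is already Gaussian~\cite{tomography}. Purity amplification has a dimension-free cost~\cite{cqi,qpa2,ssw}, but it aims at the top eigenvector, so it does nothing to a pure non-Gaussian input. Following the gradient flow would not suffice either, because its endpoint need not be the closest target~\cite{source}.

We answer the question affirmatively and find the optimal leading constant of the error at every nondegenerate input. The input may be mixed, may have infinite energy, and need not be near the Gaussian family. The results hold for all five families of Ref.~\cite{source}: fermionic Gaussian states $\GF$, Slater determinants $\mathcal S$, coherent states $\mathcal C$, centered bosonic Gaussian states $\mathcal G_0$, and all pure bosonic Gaussian states $\mathcal G$.

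The constant has a geometric origin. A tensor power depends holomorphically on the input vector, and a channel is a linear map on a larger space. The closest point of a curved family does not depend holomorphically on the input. The optimal infidelity is $1/N$ times the squared Hilbert--Schmidt norm of the antiholomorphic part of its derivative. That norm involves a sum over all tangent directions, of which there can be order $n^2$, but the sum is bounded independently of $n$.

\section{Main results and techniques}

Let $\cT$ be one of the five families, viewed as a set of unit vectors in the Fock space $\cH$. We call its elements targets and identify those that differ by a phase. For a state $\rho$, put $F=F(\rho)=\sup_{h\in\cT}\ip h{\rho h}$. We say that $\rho$ has \emph{margin} $\gamma\in(0,F]$ if some target $g=g_\rho$ has $\ip g{\rho g}=F$ and
\begin{equation}\label{eq:margin}
 \ip h{\rho h}\le F-\gamma\bigl(1-|\ip gh|^2\bigr)\qquad\text{for all }h\in\cT .
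\end{equation}
A positive margin makes the closest target unique and nondegenerate. If $\cT$ were the set of all pure states, the largest margin would be the gap below the top eigenvalue. The error of a channel $\mathcal N$ from $N$ copies to $m$ copies is
\begin{equation}
 \err(\mathcal N,\rho)=1-\ip{g_\rho^{\otimes m}}{\mathcal N(\rho^{\otimes N})\,g_\rho^{\otimes m}} .
\end{equation}

Near $g$, the targets are the normalizations of vectors $g+v+\frac12S(v\otimes v)+O(\|v\|^3)$. Here $v$ ranges over a complex tangent space $\cV$, with projector $\Pi$, and $S$ is the second fundamental form. Define a linear map $M$ and an antilinear map $K$ on $\cV$ by
\begin{equation}\label{eq:MK}
 M=F-\Pi\rho\Pi,\qquad \ip{v'}{Kv}=\ip{S(v\otimes v')}{\rho g}.
\end{equation}
A positive margin makes $M-K$ invertible. Split its inverse into a linear part $A$ and an antilinear part $B$, and set
\begin{equation}\label{eq:E}
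 (M-K)^{-1}=A+B,\qquad \cE(\rho)=\Tr(A\,\Pi\rho\Pi\,A)+F\|B\|_2^2 ,
\end{equation}
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. For a pure input we have $M=F$. In terms of the singular values $\kappa_j$ of $K/F$, the constant is then
\begin{equation}\label{eq:pure}
 \cE=\frac1F\sum_j\frac{\kappa_j^2}{(1-\kappa_j^2)^2}.
\end{equation}

\begin{theorem}[Optimal self-correction]\label{thm:main}
There are absolute constants $C,\alpha>0$ with the following property. For each family and all $n,N,m$, there is a channel $\mathcal N_N$ such that every state $\rho$ with margin $\gamma$ satisfies
\begin{equation}\label{eq:upper}
 \err(\mathcal N_N,\rho)\le\frac{m\,\cE(\rho)}N+\frac{(2m/\gamma)^C}{N^{1+\alpha}},
 \qquad \cE(\rho)\le\frac{6(1-F)}{\gamma^4}.
\end{equation}
Conversely, fix $n$, $m$, a state $\rho$ with positive margin, and any sufficiently small trace-norm neighborhood $\mathcal U$ of $\rho$. Every sequence of channels obeys
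\begin{equation}\label{eq:lower}
 \liminf_{N\to\infty}\,N\sup_{\rho'\in\mathcal U}\err(\mathcal N_N,\rho')\ge m\,\cE(\rho).
\end{equation}
If $\rho$ is pure, the supremum may be restricted to pure states.
\end{theorem}

The channel is told neither $F$ nor $\gamma$. When $\cE(\rho)>0$, infidelity $\varepsilon$ costs $(1+o(1))\,m\cE(\rho)/\varepsilon$ copies as $\varepsilon\to0$. Our second result determines when high fidelity alone guarantees a margin. It uses the constants $c$ and $s$ in Table~\ref{tab:constants}.

\begin{table}[h]
\caption{Curvature constants, correction thresholds, and bounds on $\cE$ above the threshold. The bounds in the last three columns are attained with one mode.}\label{tab:constants}
\renewcommand{\arraystretch}{2}
\begin{tabular}{lccccc}
\toprule
 &$\GF$&$\mathcal S$&$\mathcal C$&$\mathcal G_0$&$\mathcal G$\\
\midrule
$(c,s)$&$(2,6)$&$(2,4)$&$(2,2)$&$(6,6)$&$(6,6)$\\
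Threshold $c/(c+1)$&$2/3$&$2/3$&$2/3$&$6/7$&$6/7$\\
Bound on $\cE$&$\dfrac{6(1-F)}{(3F-2)^2}$&$\dfrac{4(1-F)}{(3F-2)^2}$&$\dfrac{2(1-F)}{(3F-2)^2}$&$\dfrac{6(1-F)}{(7F-6)^2}$&$\dfrac{6(1-F)}{(7F-6)^2}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Sharp correction thresholds]\label{thm:threshold}
Every state with $F>c/(c+1)$ has margin $F-\sqrt{cF(1-F)}$ and satisfies $\cE\le s(1-F)/((c+1)F-c)^2$. Fix $m$, and let $\varepsilon_N(f)$ be the infimum, over channels, of the worst error on states with positive margin and $F\ge f$.
\begin{enumerate}
\item[(i)] Let $c/(c+1)<f<1$. For the three bosonic families and every $n\ge1$,
\begin{equation}\label{eq:minimax}
 \lim_{N\to\infty}N\varepsilon_N(f)=\frac{m\,c\,(1-f)}{((c+1)f-c)^2}.
\end{equation}
For the two fermionic families, the upper limit is at most $s/c$ times the right side, and the lower limit is at least the right side up to a term that vanishes as $n\to\infty$.
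\item[(ii)] Let $f<c/(c+1)$. Then $\inf_N\varepsilon_N(f)>0$, for bosons when $n\ge1$ and for fermions when $n$ is sufficiently large.
\end{enumerate}
\end{theorem}

Below the threshold an input can have several closest targets. A weaker form of correction survives there, and it is also the first stage of the channel in Theorem~\ref{thm:main}.

\begin{theorem}[Correction without a margin]\label{thm:list}
Let $f,\varepsilon\in(0,1]$ and $m\ge1$. There is a channel on $O((m/(f\varepsilon^2))^{37})$ copies with the following property. For every $\rho$ with $F\ge f$, its output is within trace distance $\varepsilon$ of a mixture of states $h^{\otimes m}$, each with $h\in\cT$ and $\ip h{\rho h}\ge F-\varepsilon$.
\end{theorem}

\subsection{The corrector}

The channel first spends a vanishing fraction of its copies on rough reference states. Each is made by selecting, in superposition, a subset of copies that lies in the span of target tensor powers, and keeping one member of the subset. Robustness of the few-copy test implies that this state $\sigma$ is close to $g$.

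A few Newton steps, started from the top eigenvector of $\sigma$, would locate $g$ to high order. Each step can be written using only the test projector, the operators $\rho$ and $\sigma$, and smooth functions of operators. The result is a formula of constant length for a projector onto $g$. We evaluate it on the copies through the substitution
\begin{equation}
 \rho\ \longmapsto\ \hat\rho=\frac1N\sum_{i=1}^N\mathrm{SWAP}_{i,\mathrm{work}},
\end{equation}
and likewise for $\sigma$. This gives a filter, which we apply to a few further reference states. It succeeds with probability close to one, and a small reserve of copies covers the failures.

\subsection{Error bounds}

Every occurrence of $\rho$ in the formula uses the same $N$ copies. The first-order fluctuations therefore add up to the derivative of the map $\rho\mapsto g_\rho$, however that map was computed. This gives exactly $m\cE(\rho)/N$. Fluctuations of the reference cancel to high order, because Newton's method forgets its starting point. The remaining terms are bounded by products of operator norms, so the dimension never enters.

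For the lower bound, the output amplitudes of any channel are holomorphic functions of a purification of the input. An integration by parts shows that they cannot follow the antiholomorphic motion of $g_\rho$ more closely than Eq.~\eqref{eq:lower} allows.

\section{Discussion and conclusion}

\subsection{Related work}

\paragraph{Gaussianity testing.}
Mode-independent tests appear in Refs.~\cite{source,iyer,west,briet}. We use the robustness theorem of Ref.~\cite{source} as an input. That work also shows that the vacuum remains a closest target along two one-mode curves, down to fidelity $2/3$ for $\mathcal C$ and $6/7$ for $\mathcal G_0$. Theorem~\ref{thm:threshold} shows that these curves are extremal among all pure and mixed inputs on any number of modes.

\paragraph{Learning the closest Gaussian state.}
Arulandu et al.~\cite{agnostic} learn a nearly closest bosonic Gaussian state. They use $\mathrm{poly}(n,1/\varepsilon)$ copies at high fidelity and $(n+1)^{\mathrm{poly}(1/\varepsilon)}$ copies in general, with a mild energy dependence. They too refine a rough starting point, and they prove local strong convexity at high fidelity. Their output is a classical description, for which dependence on $n$ is unavoidable~\cite{tomography}. Ours is the state itself.

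\paragraph{Purity amplification.}
The closest precedent is the extraction of a top eigenvector from copies~\cite{cem,qpa1,qpa2,ssw}, an instance of the coherent inference framework of Ref.~\cite{cqi}. There the target set is the whole projective space, so $K=0$. Equation~\eqref{eq:E} then reduces to the known optimal constant $\sum_{i>1}p_i/(p_1-p_i)^2$, where $p_1>p_2\ge\cdots$ are the eigenvalues of $\rho$~\cite{qpa1}. Those protocols exploit the full unitary symmetry of the problem, which a curved target family lacks.

\paragraph{Gaussification.}
Optical protocols drive suitable inputs toward Gaussian states~\cite{browne,campbell}. Their limit is fixed by low-order moments, taken after a chosen filter, and is generally not the closest pure Gaussian state. Optimal distillation of coherent states is known for thermal noise and phase-insensitive operations~\cite{ym}. We assume no noise model.

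\paragraph{Methods.}
Representing a state by swaps with its copies is the idea behind density-matrix exponentiation~\cite{lmr}. Newton refinement of a rough estimate and the expansion of $U$-statistics are classical~\cite{vaart}. Lemma~\ref{lem:definetti} uses conditioning as in Ref.~\cite{bh}, and its subnormalized conclusion resembles the weak de Finetti theorem~\cite{lnr}. The subset selection is a square-root measurement~\cite{pgm}. The lower bound follows the pattern of the van Trees and right-logarithmic-derivative inequalities~\cite{gill,yuen}, and its physical counterpart is the noise of phase conjugation~\cite{caves}. Property (P3) below is a projective form of Federer's criterion for reach~\cite{federer}.

\subsection{Conclusion and open questions}

The closest Gaussian state can be prepared at a cost set by the local geometry of the family, with no dependence on system size. Our results concern the number of copies. The leading constant is exact, but the exponents in the remainder are far too poor for practical use, and we do not claim efficient circuits. Can two- and three-copy measurements achieve the same rate? Does error $O(m/N)$ persist, uniformly in $n$, when $m$ is proportional to $N$? The exact worst-case constant for fermions is also open. Theorem~\ref{thm:threshold} fixes it within a factor of three for many modes, and Appendix~\ref{app:fermions} fixes it to leading order as $f\to1$.

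\appendix

\section{Reader's guide}

Appendix~\ref{app:prelim} lists three properties of a target family, and Appendix~\ref{app:general} derives the general results from them. Section~\ref{sec:response} treats the geometry of the closest target. Sections~\ref{sec:accepted} and~\ref{sec:reference} prove Theorem~\ref{thm:list}. Sections~\ref{sec:newton}--\ref{sec:upper} use that theorem to prove the upper bound in Theorem~\ref{thm:main}. The lower bound, in Section~\ref{sec:lower}, needs only Section~\ref{sec:response}. Appendices~\ref{app:fermions} and~\ref{app:bosons} verify the geometric properties and give the examples that complete Theorem~\ref{thm:threshold}.

\section{Notation table}

\begin{center}
\begin{tabular}{ll}
\toprule
$\ip uv$, $u^\dagger$&Inner product, antilinear in $u$, and the bra of $u$\\
$\|\cdot\|$, $\|\cdot\|_2$&Vector or operator norm, and Hilbert--Schmidt norm\\
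$d(\psi)$&Distance $\sqrt{1-F(\psi\psi^\dagger)}$ from the target family\\
$g$, $G$&Closest target and its projector $gg^\dagger$\\
$\cV_g$, $\cW_g$&Tangent and normal spaces at $g$\\
$Q$&Rejection projector of the few-copy test\\
$P_r$&Projector onto the closed span of $\{h^{\otimes r}:h\in\cT\}$, with $P_0=1$\\
$\omega_k$&Marginal of a symmetric state $\omega$ on $k$ copies\\
$C$, $\Gamma$&An absolute constant, and a quantity at most $(2m/\gamma)^C$; both may vary\\
\bottomrule
\end{tabular}
\end{center}

\section{Preliminaries}\label{app:prelim}

The first property is the robustness theorem of Ref.~\cite[Apps.~E and~F]{source}, with the weakest of its five constants.

\begin{enumerate}
\item[(P1)] For some $q\in\{2,3\}$ there is a projector $Q$ on $\cH^{\otimes q}$ with $Qh^{\otimes q}=0$ for all $h\in\cT$, and $\|Q\psi^{\otimes q}\|^2\ge d(\psi)^2/24$ for all unit vectors $\psi$.
\end{enumerate}
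The other two are proved in Appendices~\ref{app:fermions} and~\ref{app:bosons}. They hold at every $g\in\cT$.
\begin{enumerate}
\item[(P2)] There is an orthogonal decomposition $\cH=\mathbb Cg\oplus\cV_g\oplus\cW_g$ with $\dim\cV_g<\infty$. The targets not orthogonal to $g$ are exactly the normalized values of a holomorphic map
\begin{equation}
 e_g(v)=g+v+\tfrac12S_g(v\otimes v)+O(\|v\|^3),\qquad e_g(v)-g-v\in\cW_g,
\end{equation}
defined on an open subset of $\cV_g$ containing $0$. The linear map $S_g:\cV_g\otimes\cV_g\to\cW_g$ is symmetric and $\|S_g\|^2\le s$.
\item[(P3)] If $h=ag+v+w$ is a target, with $v\in\cV_g$ and $w\in\cW_g$, then $\|w\|\le\sqrt c\,(1-|a|)$.
\end{enumerate}

Closest targets exist. For fermions this follows from compactness. For bosons, Ref.~\cite[App.~F]{source} shows that Gaussian vectors tend weakly to zero when their parameters leave all compact sets. Since $\rho$ is trace class, $\ip h{\rho h}$ then tends to zero as well, so its supremum is attained.

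For a vector $u$, define $J_u:\cH\to\cH^{\otimes q}$ and $H_u:\cH^{\otimes2}\to\cH^{\otimes q}$ as the first and second derivatives of $u\mapsto Qu^{\otimes q}$:
\begin{equation}
 Q(u+x)^{\otimes q}=Qu^{\otimes q}+J_ux+\tfrac12H_u(x\otimes x)+O(\|x\|^3).
\end{equation}
Thus $J_u$ inserts its argument in one position, fills the others with $u$, sums over positions, and applies $Q$. The map $H_u$ does the same with ordered pairs of positions.

\begin{lemma}[The test determines the local geometry]\label{lem:jacobian}
At a target $g$, the kernel of $J_g$ is $\mathbb Cg\oplus\cV_g$, and the nonzero spectrum of $J_g^\dagger J_g$ lies in $[1/24,9]$. Moreover, $J_gS_g=-H_g$ on $\cV_g\otimes\cV_g$, and $\|S_g(v\otimes v)\|\le\sqrt c\,\|v\|^2$.
\end{lemma}

\begin{proof}
Expanding $Qe_g(v)^{\otimes q}=0$ to second order shows that $J_g$ vanishes on $\mathbb Cg\oplus\cV_g$ and that $J_gS_g=-H_g$. Let $w\in\cW_g$ be a unit vector and $0<t\le c^{-1/2}$. By (P3), every target $h$ has $|\ip h{g+tw}|\le|a|+t\sqrt c(1-|a|)\le1$. The normalization of $g+tw$ therefore has distance $t/\sqrt{1+t^2}$ from $\cT$. Letting $t\to0$ in (P1) gives $\|J_gw\|^2\ge1/24$. Also $\|J_g\|\le q\le3$. The last claim is the second-order term of (P3) for the normalization of $e_g(v)$.
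\end{proof}

\section{General proof strategy}\label{app:general}

\subsection{Response of the closest target}\label{sec:response}

Fix a state $\rho$ and a target $g$. In this paragraph $F$ denotes $\ip g{\rho g}$, assumed positive, and $M,K$ are given by Eq.~\eqref{eq:MK}. Both are symmetric for the real inner product $\Re\ip\cdot\cdot$, and inequalities between such maps refer to that inner product. By (P2),
\begin{equation}\label{eq:hessian}
 \frac{\ip{e_g(v)}{\rho\,e_g(v)}}{\|e_g(v)\|^2}=F+2\Re\ip v{\rho g}-\Re\ip v{(M-K)v}+O(\|v\|^3).
\end{equation}
Call $g$ \emph{stationary} if $\Pi\rho g=0$. In that case $\rho g=Fg+y$ with $y\in\cW_g$. Put
\begin{equation}
 \beta=\|y\|^2/F,\qquad\rho^\perp=\rho-\rho gg^\dagger\rho/F\ge0,\qquad\nu=\Tr\rho^\perp=1-F-\beta .
\end{equation}
Then $\rho^\perp g=0$ and $\Pi\rho\Pi=\Pi\rho^\perp\Pi$. Lemma~\ref{lem:jacobian} bounds the quadratic form of $K$, and $\|K\|_2=\|S_g^\dagger y\|$. Hence
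\begin{equation}\label{eq:MKbounds}
 \Tr\Pi\rho\le\nu,\qquad M\ge F-\nu,\qquad\|K\|^2\le cF\beta,\qquad\|K\|_2^2\le sF\beta .
\end{equation}

\begin{lemma}[First-order response]\label{lem:response}
Let $\rho$ have margin $\gamma$ at $g$. Then $g$ is stationary, $M\pm K\ge\gamma$, and $\cE\le s(1-F)/\gamma^4$. For small $\delta$, the state $\rho+\delta$ has a unique closest target, which up to phase is
\begin{equation}\label{eq:response}
 g+Y\Pi\delta g+O(\|\delta\|^2),\qquad Y=(M-K)^{-1}.
\end{equation}
For an orthonormal basis $(e_\mu)$ of $\cV_g$, the operators $Z_\mu=g(Ae_\mu)^\dagger+(Be_\mu)g^\dagger$ satisfy, for Hermitian $\delta$,
\begin{equation}\label{eq:Z}
 \ip{e_\mu}{Y\Pi\delta g}=\Tr(\delta Z_\mu),\qquad\Tr(\rho Z_\mu)=0,\qquad\sum_\mu\Tr(\rho Z_\mu^\dagger Z_\mu)=\cE(\rho).
\end{equation}
\end{lemma}

\begin{proof}
Comparing Eqs.~\eqref{eq:margin} and~\eqref{eq:hessian} gives stationarity and $M-K\ge\gamma$. Conjugation by multiplication with $i$ changes the sign of an antilinear map. Hence $M+K\ge\gamma$ and $(M+K)^{-1}=A-B$. It follows that $\|A\|\le1/\gamma$ and $B=(M-K)^{-1}K(M+K)^{-1}$. Equation~\eqref{eq:MKbounds} now gives $\cE\le\nu/\gamma^2+sF^2\beta/\gamma^4\le s(1-F)/\gamma^4$.

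Any target $h$ that does at least as well as $g$ for $\rho+\delta$ has $1-|\ip gh|^2\le2\|\delta\|/\gamma$. It lies in a small ball of the chart, where the fidelity is strictly concave. The gradient there is $2\Pi\delta g-2(M-K)v+O(\|v\|^2+\|\delta\|\|v\|)$. The implicit function theorem gives Eq.~\eqref{eq:response}.

Symmetry for the real inner product means that $A$ is Hermitian and $\ip x{Bx'}=\ip{x'}{Bx}$. Therefore $\ip{e_\mu}{Y\Pi\delta g}=\ip{Ae_\mu}{\delta g}+\ip g{\delta Be_\mu}=\Tr(\delta Z_\mu)$. Taking $\delta=\rho$ gives the second identity in Eq.~\eqref{eq:Z}. The third follows from $Z_\mu^\dagger Z_\mu=(Ae_\mu)(Ae_\mu)^\dagger+\|Be_\mu\|^2G$.
\end{proof}

\begin{lemma}[High fidelity implies a margin]\label{lem:threshold}
Suppose $g$ is stationary for $\rho$ and $F=\ip g{\rho g}>c/(c+1)$. Then $g$ is the closest target, with margin $F-\sqrt{cF(1-F)}$, and $\cE\le s(1-F)/((c+1)F-c)^2$.
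\end{lemma}

\begin{proof}
Put $\kappa=\sqrt{c\beta/F}<1$. For a target $h$ with $a=|\ip gh|$, property (P3) gives
\begin{align}
 \ip h{\rho h}&=|\ip h{\rho g}|^2/F+\ip h{\rho^\perp h}\le F\bigl(a+\kappa(1-a)\bigr)^2+\nu(1-a^2)\nonumber\\
 &\le F-\bigl(F(1-\kappa)-\nu\bigr)(1-a^2).
\end{align}
The last step uses $1-(a+\kappa(1-a))^2=(1-\kappa)(1-a)(1+a+\kappa(1-a))$. The coefficient $F(1-\kappa)-\nu$ equals $2F-1+\beta-\sqrt{cF\beta}$, which decreases in $\beta$ on $[0,cF/4]$. Since $\beta\le1-F<F/c\le cF/4$, it is at least $F-\sqrt{cF(1-F)}>0$.

The even terms of $Y=M^{-1}\sum_{j\ge0}(KM^{-1})^j$ sum to $A$ and the odd terms to $B$. With $\Delta=(F-\nu)^2-cF\beta$, Eq.~\eqref{eq:MKbounds} gives $\|A\|\le F/\Delta$ and $\|B\|_2^2\le sF\beta/\Delta^2$. As $c\ge2$, we have $\Delta\ge F^2-cF(\nu+\beta)=F((c+1)F-c)$. Thus $\cE\le F^2(\nu+s\beta)/\Delta^2$ satisfies the stated bound.
\end{proof}

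\begin{lemma}[Extremal inputs]\label{lem:examples}
Let $v\in\cV_g$ be a unit vector with $c'=\|S_g(v\otimes v)\|^2>1$, and put $\psi_x=\sqrt x\,g+\sqrt{(1-x)/c'}\,S_g(v\otimes v)$.
\begin{enumerate}
\item[(i)] If $x>c/(c+1)$, then $\psi_x$ has $F=x$ and $\cE\ge c'(1-x)/((c'+1)x-c')^2$.
\item[(ii)] Suppose a unitary $U$ preserves $\cT$ and $\cV_g$, fixes $g$ and $S_g(v\otimes v)$, and fixes no nonzero vector of $\cV_g$. Then $\inf_N\varepsilon_N(f)>0$ for every $f<c'/(c'+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The target $g$ is stationary for $\psi_x$, with $M=x$ and $\ip v{Kv}=\sqrt{c'x(1-x)}$. Part (i) follows from Lemma~\ref{lem:threshold} and the largest term of Eq.~\eqref{eq:pure}.

For (ii), choose $\max(f,1/2)<x<c'/(c'+1)$. Then $\Re\ip v{(M-K)v}<0$, so $g$ is not a closest target. A closest target $h$ is not orthogonal to $g$, since its fidelity would then be at most $1-x<x$. By (P2), $h$ has a nonzero component in $\cV_g$. So $h'=Uh$ is a different closest target. The states $(1-t)\psi_x\psi_x^\dagger+t\,hh^\dagger$ and $(1-t)\psi_x\psi_x^\dagger+t\,h'h'^\dagger$ have $F\ge f$ and margin $t$, at $h$ and $h'$ respectively. For fixed $N$, they become indistinguishable as $t\to0$. Hence $\varepsilon_N(f)\ge(1-|\ip h{h'}|^m)/2$.
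\end{proof}

Given Theorem~\ref{thm:main}, Lemma~\ref{lem:threshold} proves all the upper bounds of Theorem~\ref{thm:threshold}, because its margin increases with $F$ and its bound on $\cE$ decreases. The lower bounds in part (i) of that theorem follow from Eq.~\eqref{eq:lower} at $\psi_x$, with $x\downarrow f$. To complete both parts, Appendices~\ref{app:fermions} and~\ref{app:bosons} exhibit $v$ and $U$ with $c'\to c$ for fermions and $c'=c$ for bosons.

\subsection{Accepted states on many copies}\label{sec:accepted}

To handle mixed inputs, adjoin a purifying space $\cH'$. Put $\mathcal K=\cH\otimes\cH'$ and $\cT'=\{h\otimes\chi:h\in\cT,\ \|\chi\|=1\}$. The projectors $P_r$ act on the $\cH$ factors and satisfy $P_r\le P_{r-j}\otimes I$. Call a state on $\mathcal K^{\otimes r}$ \emph{accepted} if it is supported both on the symmetric subspace and on the range of $P_r$. Measuring and discarding some copies leaves an accepted state.

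For every unit vector $e\in\mathcal K$ there is $h'\in\cT'$ with
\begin{equation}\label{eq:lifted}
 \|ee^\dagger-h'h'^\dagger\|\le C\,\|(I-P_3)e^{\otimes3}\|.
\end{equation}
To see this, call the last norm $\epsilon$, and let $\sqrt t\,e_0\otimes\chi$ be the largest Schmidt term of $e$. The projector $I-P_3$ dominates both $Q$ and the antisymmetric projector on two $\cH$ factors. Hence $t^3d(e_0)^2\le24\epsilon^2$ and $1-t\le2\epsilon^2$. Take $h'=h\otimes\chi$ with $h$ closest to $e_0$. The squared left side of Eq.~\eqref{eq:lifted} is at most $1-t+d(e_0)^2$. This proves the claim when $\epsilon\le1/2$, and otherwise it is trivial.

\begin{lemma}[Dimension-free decomposition]\label{lem:definetti}
Let $\omega$ be accepted on $r$ copies. Then $\omega_{\lceil r/2\rceil}$ is a finite mixture $\E_x\omega^x$ of accepted states, and there are $\lambda_x\in[0,1]$ and $h'_x\in\cT'$ with
\begin{equation}
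 \E_x\|\omega^x_1-\lambda_xh'_xh_x'^\dagger\|\le\delta_r:=Cr^{-1/18}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $r\ge8$. For a symmetric state define
\begin{equation}
 \theta=\sup_{0\le E\le I}\|\Delta_E\|_2,\qquad\Delta_E=\Tr_{2,3}\bigl[(I\otimes E)(\omega_3-\omega_1\otimes\omega_2)\bigr].
\end{equation}
Choose $E$ with $\|\Delta_E\|_2\ge\theta/2$, measure $\{E,I-E\}$ on the last two copies, and discard them. If the first outcome has probability $\pi$, the two conditional marginals are $\omega_1+\Delta_E/\pi$ and $\omega_1-\Delta_E/(1-\pi)$. The expected value of $\|\omega_1\|_2^2$ thus grows by at least $4\|\Delta_E\|_2^2\ge\theta^2$. It never exceeds one. Among the first $\lfloor r/4\rfloor$ rounds of this adaptive procedure, some round therefore starts with $\E\theta^2\le C/r$. Stop there. At least $r/2$ copies remain. Fix one branch and again call its state $\omega$.

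We claim that, for $k=2,3$,
\begin{equation}\label{eq:factor}
 \|\omega_k-\omega_1\otimes\omega_{k-1}\|\le C(\theta^{1/3}+r^{-1/2}).
\end{equation}
Take a unit vector with Schmidt decomposition $\sum_ls_la_l\otimes b_l$ across the first copy. Put $\tau=\theta^{2/3}+1/r$. Split the vector as $\xi+\xi'$, where $\xi$ contains the at most $1/\tau$ terms with $s_l^2>\tau$. Each $b_lb_{l'}^\dagger$ is a combination of four effects with coefficients of modulus one. The expectation of $\omega_k-\omega_1\otimes\omega_{k-1}$ in $\xi$ is therefore at most $4\theta(\sum_{s_l^2>\tau}s_l)^2\le4\theta/\tau$ in modulus.

For $\xi'$, choose $b\ge r/C$ disjoint blocks of $k-1$ copies, none containing the first copy. Let $V_i$ insert $\xi'$ on the first copy and block $i$. Then $\|V_i\|\le1$. For $i\ne j$, the map $V_i^\dagger V_j$ acts as $\sum_{s_l^2\le\tau}s_l^2b_lb_l^\dagger$ from one block to the other, so it has norm at most $\tau$. The block Gram matrix gives $\|b^{-1}\sum_iV_iV_i^\dagger\|\le1/b+\tau$. Taking expectations in $\omega$ and in $\omega_1\otimes\omega_{k-1}^{\otimes b}$ shows that both $\omega_k$ and $\omega_1\otimes\omega_{k-1}$ have expectation at most $1/b+\tau$ in $\xi'$. Cauchy--Schwarz bounds the cross terms by $C\sqrt\tau$. This proves Eq.~\eqref{eq:factor}.

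Consequently $\|\omega_k-\omega_1^{\otimes k}\|\le\theta':=C(\theta^{1/3}+r^{-1/2})$ for $k=2,3$. Let $\lambda\ge\lambda'$ be the two largest eigenvalues of $\omega_1$, with eigenvectors $e,e'$. The state $\omega_2$ annihilates $e\otimes e'-e'\otimes e$, so $\lambda'^2\le\lambda\lambda'\le\theta'$. Also $(I-P_3)\omega_3=0$, so $\lambda^3\|(I-P_3)e^{\otimes3}\|\le\theta'$. With $h'$ from Eq.~\eqref{eq:lifted},
\begin{equation}
 \|\omega_1-\lambda h'h'^\dagger\|\le\lambda'+\lambda\|ee^\dagger-h'h'^\dagger\|\le C\theta'^{1/3}.
\end{equation}
Average over branches and apply Jensen's inequality.
\end{proof}

\subsection{Preparing a reference state}\label{sec:reference}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Let $\psi\in\mathcal K$ purify $\rho$. Define
\begin{equation}
 p_r=\|P_r\psi^{\otimes r}\|^2\ge F^r,\qquad\Psi_r=P_r\psi^{\otimes r}/\sqrt{p_r}.
\end{equation}
The channel draws $r$ uniformly from $\{1,\dots,R\}$, prepares an approximation to the $\cH$ part of $\Psi_r$, and outputs $m$ of its copies. If $r<m$, it outputs any fixed state. Write $\bar\delta=\E_r\delta_r\le CR^{-1/18}$.

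\emph{The state $\Psi_r$ has the required form.} Let $t_r$ be the fidelity of its one-copy marginal with $\psi$. Then $t_r\ge|\ip{\psi\otimes\Psi_{r-1}}{\Psi_r}|^2=p_r/p_{r-1}$. Apply Lemma~\ref{lem:definetti} to $\Psi_r$, and write $h'_x=h_x\otimes\chi_x$. Since $|\ip{h'_x}\psi|^2\le\ip{h_x}{\rho h_x}$,
\begin{equation}\label{eq:ratio}
 p_r/p_{r-1}\le t_r\le\E_x\bigl[\lambda_x\ip{h_x}{\rho h_x}\bigr]+\delta_r\le F+\delta_r .
\end{equation}
The arithmetic mean of the ratios $p_r/p_{r-1}$ is at least their geometric mean $p_R^{1/R}\ge F$. Thus $\E_{r,x}[\lambda_x\ip{h_x}{\rho h_x}]\ge F-\bar\delta$, which implies
\begin{equation}
 \E(1-\lambda_x)\le\bar\delta/f,\qquad\E\bigl(F-\ip{h_x}{\rho h_x}\bigr)\le\bar\delta .
\end{equation}
The mean infidelity of $\omega^x_1$ with $h'_x$ is at most $2\bar\delta/f$. When $r\ge2m$, a union bound over $m$ copies applies. By Markov's inequality, the targets with fidelity below $F-\varepsilon$ have total weight at most $\bar\delta/\varepsilon$, and we replace them by a closest target. The ideal output is therefore within trace distance
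\begin{equation}\label{eq:ideal}
 \sqrt{2m\bar\delta/f}+\bar\delta/\varepsilon+2m/R
\end{equation}
of a mixture of the required kind.

\emph{For most $r$, the ratios are not small.} By Eq.~\eqref{eq:ratio}, the numbers $x_r=\log(F+\delta_r)-\log(p_r/p_{r-1})$ are nonnegative. Their sum is at most $R\bar\delta/f$. Call $r$ bad if $x_{r-j+1}+\dots+x_r>j$ for some $1\le j\le r$. Starting from the largest bad index and moving left, we can cover all bad indices by disjoint intervals of this kind. So $r$ is bad with probability at most $\bar\delta/f$. Every other $r$ satisfies
\begin{equation}\label{eq:good}
 p_{r-j}/p_r\le(\mathrm e/f)^j\qquad(0\le j\le r).
\end{equation}

\emph{Selecting a subset.} For an $r$-element subset $I$ of the $N$ copies, let $P_I$ apply $P_r$ to it. Define
\begin{equation}
 V=\binom Nr^{-1/2}\sum_I|I\rangle\otimes P_I,\qquad\bar P=V^\dagger V=\E_IP_I .
\end{equation}
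Write $V=W\sqrt{\bar P}$, and make $W$ an isometry by sending $\ker\bar P$ to a failure flag. The channel applies $W$, measures $I$, and keeps the copies in $I$. It does not depend on $\rho$. With $\Phi=\psi^{\otimes N}$, the unit vector $V\Phi/\sqrt{p_r}$ would yield exactly $\Psi_r$. Moreover,
\begin{equation}\label{eq:polar}
 \|W\Phi-V\Phi/\sqrt{p_r}\|^2=\bigl\|\bigl(1-\sqrt{\bar P/p_r}\bigr)\Phi\bigr\|^2\le\|(1-\bar P/p_r)\Phi\|^2=\frac{\ip\Phi{\bar P^2\Phi}}{p_r^2}-1 .
\end{equation}
Let $X_j$ be the partial expectation of $P_r$ in $\rho^{\otimes(r-j)}$. It acts on $j$ copies, satisfies $0\le X_j\le p_{r-j}$, and has $\Tr(\rho^{\otimes j}X_j)=p_r$. If $|I\cap I'|=j$, then $\ip\Phi{P_IP_{I'}\Phi}=\Tr(\rho^{\otimes j}X_j^2)\le p_{r-j}p_r$. Two random subsets share exactly $j$ copies with probability at most $(r^2/N)^j/j!$. Under Eq.~\eqref{eq:good}, the right side of Eq.~\eqref{eq:polar} is thus at most $\exp(\mathrm er^2/(fN))-1$.

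The total error is at most Eq.~\eqref{eq:ideal} plus $\bar\delta/f+(\exp(\mathrm eR^2/(fN))-1)^{1/2}$. It is below $\varepsilon$ for $R=\lceil C(m/(f\varepsilon^2))^{18}\rceil$ and $N=\lceil CR^2/(f\varepsilon^2)\rceil$.
\end{proof}

Suppose now that $\rho$ has margin $\gamma$. Every target in the mixture then has $1-|\ip gh|^2\le\varepsilon/\gamma$. For $0<\eta\le1$, take $m=1$, $f=\gamma$, and $\varepsilon=\gamma\eta^2/4$. We obtain a state $\sigma$ with
\begin{equation}\label{eq:reference}
 \|\sigma-G\|\le\eta\qquad\text{from }O(\gamma^{-111}\eta^{-148})\text{ copies of }\rho .
\end{equation}

\subsection{Newton's method as a formula}\label{sec:newton}

For now, suppose the margin $\gamma$ is known. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals one on $[\gamma/48,10]$, vanishes outside $[\gamma/96,11]$, and has $j$th derivative $O_j(\gamma^{-j})$. In the formulas below, $\varphi(X)$, $X^{-1}$, and $X^{-1/2}$ mean the functions $\varphi(x)$, $\varphi(x)/x$, and $\varphi(x)/\sqrt x$ applied to $(X+X^\dagger)/2$. We call these three functions \emph{cutoffs}. They vanish near zero. Integration by parts shows that each fixed absolute moment of their Fourier transforms is at most $\Gamma$.

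For a vector $u$ and a Hermitian operator $\rho'$, define
\begin{align}
 J_u^+&=(J_u^\dagger J_u)^{-1}J_u^\dagger,&\Pi_u&=I-uu^\dagger-\varphi(J_u^\dagger J_u),\nonumber\\
 S_u&=-J_u^+H_u(\Pi_u\otimes\Pi_u),&D_u&=\bigl(\Pi_u(u^\dagger\rho'u-\rho')\Pi_u\bigr)^{-1/2},\\
 k_u&=(D_u\otimes D_u)S_u^\dagger\rho'u,&\nm(x)&=x\,(x^\dagger x)^{-1/2},\nonumber
\end{align}
and the real-linear map
\begin{equation}
 Y_uy=D_u\bigl(I-(k_u^\dagger\otimes I)(I\otimes k_u)\bigr)^{-1}\bigl(D_uy+((D_uy)^\dagger\otimes I)k_u\bigr).
\end{equation}
By Lemma~\ref{lem:jacobian}, at every target $u$ the operators $\Pi_u$ and $S_u$ are the tangent projector and the second fundamental form.

At $(u,\rho')=(g,\rho)$, we have $D_g=M^{-1/2}$ on $\cV_g$. The map $y\mapsto(y^\dagger\otimes I)k_g$ is $\tilde K=D_gKD_g$, and its square is $(k_g^\dagger\otimes I)(I\otimes k_g)$. Since $M\pm K\ge\gamma$ and $M\le1$, we have $\|\tilde K\|\le1-\gamma$. The cutoffs therefore give true inverses on $\cV_g$, and $Y_g=D_g(I-\tilde K)^{-1}D_g=Y\Pi$.

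One Newton step first moves toward the family and then along it:
\begin{equation}
 u'=\nm(u-J_u^+Qu^{\otimes q}),\qquad\mathsf N(u,\rho')=\nm(u'+Y_{u'}\Pi_{u'}\rho'u').
\end{equation}
Multiplying $u$ by a phase multiplies $\mathsf N$ by the same phase.

\begin{lemma}[Quadratic convergence]\label{lem:newton}
Let $u$ be a unit vector with $\ip gu>0$, let $\delta$ be Hermitian, and put $\epsilon=\|u-g\|+\|\delta\|$. As $\epsilon\to0$,
\begin{equation}
 \mathsf N(u,\rho+\delta)=g+Y\Pi\delta g+O(\epsilon^2).
\end{equation}
\end{lemma}

We use this lemma only to identify Taylor coefficients, so its implied constant may depend on $n$ and $\rho$.

\begin{proof}
All the maps above are locally Lipschitz in norm. Write $u=g+v+w+O(\epsilon^2)$ with $v\in\cV_g$ and $w\in\cW_g$. Then $Qu^{\otimes q}=J_gw+O(\epsilon^2)$, so $u'=g+v+O(\epsilon^2)$. Thus $u'$ is within $O(\epsilon^2)$ of the target $h=e_g(v)/\|e_g(v)\|$.

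For a unit vector $v'\in\cV_g$, let $x=v'+S_g(v\otimes v')+O(\epsilon^2)$ be the derivative of $e_g$ at $v$ in direction $v'$. It is annihilated by $J_h$, so $\Pi_hx=x-h\ip hx$. Also $\Pi_h\rho h=O(\epsilon)$ and $\ip h{\rho h}=F+O(\epsilon^2)$. Up to $O(\epsilon^2)$, therefore,
\begin{equation}
 \ip{v'}{\Pi_h\rho h}=\ip x{\Pi_h\rho h}=\ip x{(\rho-F)(g+v)}=-\ip{v'}{(M-K)v}.
\end{equation}
Since $Y_{u'}=Y\Pi+O(\epsilon)$, we get $Y_{u'}\Pi_{u'}(\rho+\delta)u'=-v+Y\Pi\delta g+O(\epsilon^2)$. Add $u'$ and normalize.
\end{proof}

Let $x(u,\rho')$ be the result of eleven Newton steps, and put $\ell=2^{11}$. Up to phases, iterating the lemma gives
\begin{equation}\label{eq:iterate}
 x(u,\rho)=g+O(\|u-g\|^\ell),\qquad x(g,\rho+\delta)=g+Y\Pi\delta g+O(\|\delta\|^2).
\end{equation}

We next replace the vector $u$ by an operator. A \emph{register formula} on $p$ copies of $\cH$ is built from fixed contractions and from two Hermitian variables $\rho',\sigma'$, each placed on any one register. The allowed operations are linear combinations, products, adjoints, and cutoffs.

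\begin{lemma}[Padding]\label{lem:padding}
There is a register formula $\Lambda^{(1)}$ whose outermost operation is $\varphi$ and which satisfies
\begin{equation}\label{eq:filter}
 \Lambda^{(1)}(\rho',\sigma')=xx^\dagger\otimes(uu^\dagger)^{\otimes(p-1)},\qquad uu^\dagger=\varphi(\sigma'),\quad x=x(u,\rho'),
\end{equation}
for $(\rho',\sigma')$ near $(\rho,G)$. It depends only on $Q$ and $\varphi$. Its length, its coefficients, and $p$ are bounded by absolute constants.
\end{lemma}

\begin{proof}
For $\sigma'$ near $G$, the operator $U=\varphi(\sigma')$ is a rank-one projector $uu^\dagger$, and we may choose $u$ with $\|u-g\|=O(\|\sigma'-G\|)$. For $X:\cH^{\otimes a}\to\cH^{\otimes b}$ and $p\ge a,b$, put
\begin{equation}
 [X]_p=(I^{\otimes b}\otimes u^{\otimes(p-b)})\,X\,(I^{\otimes a}\otimes u^{\otimes(p-a)})^\dagger .
\end{equation}
This operation respects sums, compositions, adjoints, and functions that vanish at zero. Also $[u]_1=U$ and $[X]_{p+1}=[X]_p\otimes U$. Finally, $[X\otimes X']_{p+p'}$ is the product of $[X]_p$ and $[X']_{p'}$ on disjoint registers, multiplied on each side by a fixed permutation. The operator $xx^\dagger$ is built from $u$, $\rho'$, $Q$, and permutations by a constant number of these operations. By induction, $[xx^\dagger]_p$ is a register formula for some constant $p$. It is a projector, so applying $\varphi$ leaves it unchanged.
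\end{proof}

Let $\Lambda=\Lambda^{(1)}\cdots\Lambda^{(m)}$ be the product of $m$ instances on disjoint blocks of $p$ registers. These $mp$ registers are the \emph{work registers}. The first register of each block is an output.

\subsection{Evaluating the formula on copies}\label{sec:pool}

Let $\mathcal R$ be an auxiliary Hilbert space, and let $\hat\rho,\hat\sigma$ be Hermitian operators on $\mathcal R\otimes\cH$ of norm at most two. We evaluate a register formula $X$ by replacing the variables on register $a$ with $\hat\rho_a$ and $\hat\sigma_a$, which act on $\mathcal R$ and that register. Denote the result by $\hat X$, and the value at $(\rho,G)$ by $X_0$. Operators on different registers now share $\mathcal R$ and need not commute. Still, $\hat\Lambda$ is a contraction, because each factor ends with $\varphi$.

Call $\xi_a=\hat\rho_a-\rho_a$ and $\zeta_a=\hat\sigma_a-G_a$ \emph{letters}. A \emph{word of length $j$} is a product $B_j\delta_j\cdots B_1\delta_1B_0$, where the $\delta_i$ are letters and the $B_i$ are contractions on the work registers alone.

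\begin{lemma}[Expansion]\label{lem:expansion}
For $1\le k\le\ell$, we have $\hat\Lambda=\Lambda_0+\sum_{j=1}^{k-1}\Lambda_j+\mathrm{Rem}_k$. Here $\Lambda_j$ is an integral of words of length $j$, whose contractions and measure do not depend on $\mathcal R,\hat\rho,\hat\sigma$. The remainder is an integral of words of length $k$, each multiplied on the left by a contraction on the whole space. All measures have total variation at most $\Gamma$.
\end{lemma}

\begin{proof}
Push adjoints to the leaves and use induction on the formula. We include the case $k=0$, which says $\|\hat X\|\le\Gamma$. Leaves and sums are immediate. In a product $\hat X\hat X'$, expand $\hat X'$ to order $k$. In its term of length $j<k$, expand $\hat X$ to order $k-j$. All unexpanded operators stay on the left.

For a Hermitian subformula, use
\begin{equation}
 \mathrm e^{it\hat X}-\mathrm e^{itX_0}=i\int_0^t\mathrm e^{i(t-t')\hat X}(\hat X-X_0)\,\mathrm e^{it'X_0}\,\mathrm dt' .
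\end{equation}
The middle factor expands into words of positive length, so the left exponential is needed only to order at most $k-1$. Induction on $k$ gives an expansion of $\mathrm e^{it\hat X}$ with total variation at most $\Gamma(1+|t|)^k$. Integrating against the Fourier transform handles each cutoff. The formula has constant length, so the claim holds for $\Lambda^{(1)}$.

For $\Lambda$, apply the same induction on $k$ to the identity
\begin{equation}
 \hat\Lambda-\Lambda_0=\sum_{l=1}^m\hat\Lambda^{(1)}\cdots\hat\Lambda^{(l-1)}\bigl(\hat\Lambda^{(l)}-\Lambda_0^{(l)}\bigr)\Lambda_0^{(l+1)}\cdots\Lambda_0^{(m)} .
\end{equation}
The outer factors are contractions, so each order costs at most a factor $m\Gamma$.
\end{proof}

When $\mathcal R=\mathbb C$, this is the Taylor expansion of $\Lambda$ at $(\rho,G)$. For the channel, let $\mathcal R$ instead hold one pool in the state $\rho^{\otimes N}$ and another in the state $\sigma^{\otimes N'}$. Let $\hat\rho_a$ and $\hat\sigma_a$ be the averages of $\mathrm{SWAP}_{i,a}$ over the copies $i$ of the respective pools. The partial expectation of $\mathrm{SWAP}_{i,a}$ in a state $\tau$ of copy $i$ is $\tau_a$. Prepare the work registers in $\sigma^{\otimes mp}$, and let $\Phi$ purify the whole state. Write $E=I-G^{\otimes m}$ for the error projector on the outputs.

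\begin{proposition}[The filter]\label{prop:filter}
If $\|\sigma-G\|\le\eta\le1$ and $N,N'\ge\eta^{-2}$, then
\begin{equation}
 \|\hat\Lambda\Phi\|^2\ge1-\Gamma\eta,\qquad
 \|E\hat\Lambda\Phi\|\le\sqrt{\frac{m\,\cE(\rho)}N}+\Gamma\Bigl(\frac\eta{\sqrt N}+\frac1{N'}+\eta^\ell\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
A word $W$ with $a$ letters $\xi$ and $b$ letters $\zeta$, where $a+b\le\ell$, satisfies
\begin{equation}\label{eq:word}
 \|W\Phi\|\le CN^{-a/2}\eta^b .
\end{equation}
Indeed, split each $\zeta$ into the centered part $\hat\sigma-\sigma$ and the operator $\sigma-G$, which has norm at most $\eta$ and acts on the work registers alone. Consider a resulting word with $b'$ centered letters from the second pool. Expand its squared norm as a sum over pool indices. A term vanishes if some index occurs only once, because the partial expectation on that copy is zero. At most $CN^aN'^{b'}$ terms remain, each of size at most $CN^{-2a}N'^{-2b'}$. As $N'^{-1/2}\le\eta$, this proves Eq.~\eqref{eq:word}.

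We have $\Lambda_0=G^{\otimes mp}$ and $\|\Lambda_0\Phi\|^2\ge1-mp\eta$. Lemma~\ref{lem:expansion} with $k=1$ gives the first claim.

For the second, take $k=\ell$. By Eq.~\eqref{eq:word}, the remainder contributes at most $\Gamma\eta^\ell$. Let $\Lambda_{a,b}$ collect the words with $a$ letters $\xi$ and $b$ letters $\zeta$. We have $E\Lambda_0=0$. The terms with $a\ge1$ and $a+b\ge2$ contribute at most $\Gamma\eta/\sqrt N$. Two kinds of term remain.

\emph{Terms with $a=0$ and $1\le b<\ell$.} When $\mathcal R=\mathbb C$, Eqs.~\eqref{eq:iterate} and~\eqref{eq:filter} give $E\Lambda(\rho,G+\zeta)=O(\|\zeta\|^\ell)$. So the homogeneous polynomial $E\Lambda_{0,b}(\zeta)$ vanishes on all Hermitian $\zeta$, and so does its symmetric multilinear form. On the pool, write each letter as the average of $\mathrm{SWAP}_{i,\cdot}-G$ over $i$. Tuples with a repeated index make up a fraction at most $b^2/N'$ and contribute at most $\Gamma/N'$. For $b$ distinct indices, sum over their orderings. The partial expectation of this sum in a product state $\tau_1\otimes\dots\otimes\tau_b$ of those copies is a multiple of the symmetric multilinear form at $(\tau_1-G,\dots,\tau_b-G)$, which is zero. Product states separate operators, so the sum itself is zero.

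\emph{The term with $a=1$ and $b=0$.} Let $e_{l\mu}$ be the work vector with $e_\mu$ in output $l$ and $g$ in every other register. These vectors are orthonormal. When $\mathcal R=\mathbb C$, Eqs.~\eqref{eq:Z}, \eqref{eq:iterate}, and~\eqref{eq:filter} give
\begin{equation}
 E\Lambda_{1,0}(\delta)=\sum_{l,\mu}\Tr(\delta Z_\mu)\,e_{l\mu}(g^{\otimes mp})^\dagger .
\end{equation}
On the pool, $E\Lambda_{1,0}=N^{-1}\sum_i\Theta_i$, where the partial expectation of $\Theta_i$ in a state $\tau$ of copy $i$ is $E\Lambda_{1,0}(\tau-\rho)$. Since $\Tr(\rho Z_\mu)=0$, this determines
\begin{equation}
 \Theta_i=\sum_{l,\mu}(Z_\mu)_i\otimes e_{l\mu}(g^{\otimes mp})^\dagger .
\end{equation}
For the same reason, the vectors $\Theta_i\Phi$ are mutually orthogonal. Each has squared norm at most $m\sum_\mu\Tr(\rho Z_\mu^\dagger Z_\mu)=m\cE(\rho)$. This term therefore contributes at most $\sqrt{m\cE(\rho)/N}$.
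\end{proof}

\subsection{Copy upper bounds}\label{sec:upper}

\begin{proof}[Proof of Eq.~\eqref{eq:upper}]
The bound on $\cE$ is in Lemma~\ref{lem:response}. We may assume that $N$ exceeds any fixed power of $2m/\gamma$, since otherwise the error bound is trivial after enlarging $C$.

An \emph{attempt} with a budget of $L$ copies works as follows. Put $\eta=L^{-1/\ell}$ and $N'=\lceil L^{3/4}\rceil$. Prepare $N'+mp$ independent reference states. By Eq.~\eqref{eq:reference}, this takes at most $\Gamma L^{3/4+148/\ell}\le L^{9/10}$ copies. The remaining copies form the first pool. Perform the two-outcome measurement whose success operator is $\hat\Lambda$, and on success return the output registers. By Proposition~\ref{prop:filter}, the attempt fails with probability at most $\Gamma L^{-1/\ell}$. Its success branch contributes an error of at most
\begin{equation}
 \|E\hat\Lambda\Phi\|^2\le m\cE(\rho)/L+\Gamma L^{-1-1/\ell}.
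\end{equation}

Reserve $4\ell$ batches of $L=\lceil N^{1-1/(2\ell)}\rceil$ copies. Make one attempt with all the other copies. If it fails, try the batches in turn, and if all fail, output any fixed state. The first attempt contributes at most $m\cE/N+\Gamma N^{-1-1/(2\ell)}$. The later ones are reached with probability at most $\Gamma N^{-1/\ell}$ and then contribute at most $\Gamma/L$. All fail with probability at most $\Gamma L^{-4}\le\Gamma N^{-2}$. For an absolute constant $C_0$, the total is at most
\begin{equation}
 m\cE(\rho)/N+(2m/\gamma)^{C_0}N^{-1-1/(2\ell)} .
\end{equation}

To remove the knowledge of $\gamma$, run this channel with the value $\gamma_0=N^{-1/(4\ell C_0)}$. For inputs with margin $\gamma\ge\gamma_0$, Eq.~\eqref{eq:upper} follows with $\alpha=1/(4\ell)$. For $\gamma<\gamma_0$, its right side exceeds one as soon as $C\ge8\ell C_0$.
\end{proof}

\subsection{Copy lower bounds}\label{sec:lower}

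\begin{proof}[Proof of Eq.~\eqref{eq:lower}]
Here $n,m,\rho$ are fixed, and implied constants may depend on them. Let $\epsilon_N$ be the supremum in Eq.~\eqref{eq:lower}. We may assume $\cE>0$ and pass to a subsequence on which $N\epsilon_N$ tends to a finite lower limit.

Let $\psi$ purify $\rho$, with no purifying space if $\rho$ is pure. Put $\phi_\mu=Z_\mu\psi$. By Eq.~\eqref{eq:Z}, these vectors are orthogonal to $\psi$, and $\sum_\mu\|\phi_\mu\|^2=\cE$. For $z$ in their complex span, let $\rho_z$ be the marginal of the normalization of $\psi+z$. Let $g_z$ be its closest target. Use an index $j=(l,\mu)$, write $\phi_j=\phi_\mu$, and let $e_j$ have $e_\mu$ in output $l$ and $g$ in the others. Lemma~\ref{lem:response} gives
\begin{equation}\label{eq:targetmotion}
 g_z^{\otimes m}=g^{\otimes m}+\sum_jv_j(z)e_j+O(\|z\|^2),\qquad v_j(z)=\ip\psi{Z_\mu z}+\ip z{\phi_j}.
\end{equation}

Let $V$ be a Stinespring isometry of the channel. Put $\Psi(z)=(\psi+z)^{\otimes N}$ and $w(z)=\|\Psi(z)\|^{-2}$. Contracting the output with $g^{\otimes m}$ or $e_j$ defines vector-valued holomorphic polynomials
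\begin{equation}
 f_0(z)=(g^{\otimes m})^\dagger V\Psi(z),\qquad f_j(z)=e_j^\dagger V\Psi(z).
\end{equation}
Set $r_j=f_j-v_jf_0$. For $\|z\|\le N^{-1/3}$ and large $N$, we have $\rho_z\in\mathcal U$. Hence $\sqrt w\,V\Psi=g_z^{\otimes m}\otimes a+b$, with orthogonal summands and $\|b\|^2\le\epsilon_N$. By Eq.~\eqref{eq:targetmotion}, uniformly on this ball,
\begin{equation}\label{eq:residual}
 w\|f_0\|^2=1-o(1),\qquad\Bigl(w\sum_j\|r_j\|^2\Bigr)^{1/2}\le(1+o(1))\sqrt{\epsilon_N}+O(N^{-2/3}).
\end{equation}

Let $\partial_j$ and $\bar\partial_j$ be the holomorphic and antiholomorphic derivatives in direction $\phi_j$. Holomorphy gives
\begin{equation}
 \bar\partial_jr_j=-\|\phi_j\|^2f_0 .
\end{equation}
The vector $w^{-1}\partial_j(w\Psi)$ is the component of $\partial_j\Psi$ orthogonal to $\Psi$. Its norm is at most $\sqrt N\|\phi_j\|\|\Psi\|$. Therefore $\|\partial_j(wf_0)\|\le\sqrt{Nw}\,\|\phi_j\|$.

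Choose a smooth $\chi\ge0$ supported in the ball, with $\int\chi^2=1$ and $\int|\nabla\chi|^2=O(N^{2/3})$. Integration by parts yields
\begin{equation}
 \|\phi_j\|^2\int w\chi^2\|f_0\|^2=\int\ip{\partial_j(w\chi^2f_0)}{r_j}
 \le\|\phi_j\|\int\bigl(\sqrt N\chi^2+2\chi|\nabla\chi|\bigr)\sqrt w\,\|r_j\| .
\end{equation}
Sum over $j$, and apply Cauchy--Schwarz and Eq.~\eqref{eq:residual}. Since $\sum_j\|\phi_j\|^2=m\cE$,
\begin{equation}
 (1-o(1))\sqrt{m\cE}\le\bigl(\sqrt N+O(N^{1/3})\bigr)\bigl((1+o(1))\sqrt{\epsilon_N}+O(N^{-2/3})\bigr).
\end{equation}
Letting $N\to\infty$ proves the claim.
\end{proof}

\section{Fermions}\label{app:fermions}

\subsection{Geometry of the targets}

The unitaries that preserve $\cT$ act transitively on it. We may therefore take $g$ to be the vacuum for $\GF$, or an occupation-basis state for $\mathcal S$. For $\GF$, let $\cV_g$ be the two-particle space. For $\mathcal S$, let it be the space of states with one particle and one hole relative to $g$. Write $v=\hat vg$, where $\hat v$ is the corresponding quadratic creation operator.

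Thouless's theorem~\cite{ring} says that the targets not orthogonal to $g$ are the normalizations of $e_g(v)=\exp(\hat v)g$. Thus $S_g(v\otimes v')=\hat v\hat v'g$. On Fock space, multiplying creation polynomials of degrees $i$ and $j$ is $\binom{i+j}i^{1/2}$ times the antisymmetrizing projection. This gives $\|S_g\|^2\le\binom42=6$ for $\GF$. Treating particles and holes separately gives $\|S_g\|^2\le2\cdot2=4$ for $\mathcal S$. This proves (P2).

\begin{lemma}\label{lem:fermion}
Both fermionic families satisfy (P3) with $c=2$.
\end{lemma}

\begin{proof}
Let $h=ag+v+w$. The case $a=0$ is trivial, so take $a>0$. By the normal form of an antisymmetric matrix, or by the singular value decomposition for $\mathcal S$, we can write $\hat v/a=\sum_jt_jb_j^\dagger$. Here $t_j\ge0$, and the $b_j^\dagger$ create pairs on disjoint modes. Hence
\begin{equation}\label{eq:poisson}
 a^{-2}=\prod_j(1+t_j^2)\le\exp(\|v\|^2/a^2).
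\end{equation}
It follows that $\|w\|^2=1-a^2-\|v\|^2\le1-a^2+2a^2\log a$. With $y=1/a\ge1$, the last expression is at most $2(1-a)^2$ exactly when $y^2-4y+3+2\log y\ge0$. This function vanishes at $y=1$ and has derivative $2(y-1)^2/y\ge0$.
\end{proof}

\subsection{Sharpness}

Take $v=k^{-1/2}\sum_{j=1}^kb_j^\dagger g$, using $2k\le n$ modes. Then
\begin{equation}
 c'=\|\hat v^2g\|^2=\frac4{k^2}\binom k2=2\Bigl(1-\frac1k\Bigr)\longrightarrow2 .
\end{equation}
For $\GF$, let $U=i^{\hat n}$, where $\hat n$ is the particle number. For $\mathcal S$, let $U$ be the parity of the orbitals that are empty in $g$. In both cases $U$ preserves $\cT$, acts as $-1$ on $\cV_g$, and fixes $g$ and $\hat v^2g$. Lemma~\ref{lem:examples} completes the fermionic part of Theorem~\ref{thm:threshold}.

The constant $s$ is also sharp as $F\to1$. Consider the four-mode states of Ref.~\cite{source}, namely $\sqrt F|0000\rangle+\sqrt{1-F}|1111\rangle$ for $\GF$ and $\sqrt F|1100\rangle+\sqrt{1-F}|0011\rangle$ for $\mathcal S$, with $F>2/3$. In each case $K$ matches each of $s$ basis vectors of $\cV_g$ with its complement. It has $s$ singular values equal to $\sqrt{F(1-F)}$. Equation~\eqref{eq:pure} gives $\cE=s(1-F)/(2F-1)^2$.

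\section{Bosons}\label{app:bosons}

\subsection{Geometry of the targets}

Again we may take $g$ to be the vacuum. In the Bargmann representation, the targets are
\begin{equation}
 h(z)=a\exp\bigl(\tfrac12z^TZz+b^Tz\bigr),\qquad Z=Z^T,\quad\|Z\|<1,\quad a>0,
\end{equation}
with $b=0$ for $\mathcal G_0$ and $Z=0$ for $\mathcal C$. Let $\cV_g$ consist of photon number one for $\mathcal C$, two for $\mathcal G_0$, and both for $\mathcal G$.

For the first two families, $e_g(v)=\exp(v)$ and $S_g(v\otimes v')=vv'$. For $\mathcal G$, split $v=v_1+v_2$ by degree. Then
\begin{equation}
 e_g(v)=\exp\bigl(v_1+v_2-\tfrac12v_1^2\bigr),\qquad S_g(v\otimes v')=v_1v_2'+v_2v_1'+v_2v_2' .
\end{equation}
Multiplication from degrees $i$ and $j$ has squared norm at most $\binom{i+j}i$, as for fermions. This gives $s=2$ for $\mathcal C$ and $s=6$ for $\mathcal G_0$. For $\mathcal G$, the blocks of $S_g$ that map to degrees three and four have squared norms at most $3+3$ and $6$. This proves (P2).

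\begin{lemma}
Property (P3) holds with $c=2$ for $\mathcal C$, and with $c=6$ for $\mathcal G_0$ and $\mathcal G$.
\end{lemma}

\begin{proof}
Write $h=ag+v+w$. Coherent states satisfy $a^{-2}=\exp(\|v\|^2/a^2)$, so the calculation after Eq.~\eqref{eq:poisson} applies.

For the other families, a passive transformation makes $Z=\operatorname{diag}(t_j)$ with $0\le t_j<1$. Write $b_j=x_j+iy_j$. Gaussian integration gives the normalization~\cite[App.~F]{source}
\begin{equation}
 a^4=\prod_j(1-t_j^2)\exp\Bigl(-\frac{2x_j^2}{1-t_j}-\frac{2y_j^2}{1+t_j}\Bigr).
\end{equation}
Every factor lies in $[0,1]$. Using $1-\prod_j\alpha_j\le\sum_j(1-\alpha_j)$ and $\mathrm e^{-x}\ge1-x$, we obtain
\begin{align}
 1-a^4&\le\sum_j\bigl(t_j^2+2(1+t_j)x_j^2+2(1-t_j)y_j^2\bigr)\nonumber\\
 &=2\|b\|^2+\|Z+bb^T\|_2^2-\|b\|^4\le2\|v\|^2/a^2 .
\end{align}
The last step holds because $v/a=b^Tz+\frac12z^T(Z+bb^T)z$ has squared norm $\|b\|^2+\frac12\|Z+bb^T\|_2^2$. Therefore
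\begin{equation}
 \|w\|^2\le1-a^2-\tfrac12a^2(1-a^4)=(1-a^2)^2\bigl(1+\tfrac12a^2\bigr)\le6(1-a)^2 .
\end{equation}
\end{proof}

\subsection{Sharpness}

One mode suffices, with any others left in vacuum. For $\mathcal C$, take $v=|1\rangle$ and $U=(-1)^{\hat n}$. Then $S_g(v\otimes v)=\sqrt2\,|2\rangle$. For $\mathcal G_0$ and $\mathcal G$, take $v=|2\rangle$ and $U=i^{\hat n}$. Then $S_g(v\otimes v)=\sqrt6\,|4\rangle$. In each case $c'=c=s$, and $U$ satisfies the hypotheses of Lemma~\ref{lem:examples}. The bounds in Table~\ref{tab:constants} are thus attained by $\sqrt F|0\rangle+\sqrt{1-F}|2\rangle$ and $\sqrt F|0\rangle+\sqrt{1-F}|4\rangle$, respectively. This proves Eq.~\eqref{eq:minimax} and completes the proof of Theorem~\ref{thm:threshold}.

\end{document}
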